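# Notes on the cost of assuming identical gumball machines: a de Finetti reduction independent of the alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract**
How much is lost by treating different gumball machines as identically distributed? We bound the loss by the complexity of the test applied to their outputs. Take $m$ terms of a stable exchangeable sequence of length $n$ on a finite set. This covers independent variables in random order, draws without replacement, and strongly Rayleigh samples of fixed size. Suppose a non-negative symmetric function of these terms has non-negative rank at most $M$ between the two halves of its arguments. We prove that its expectation is at most $M^{\gamma}$ times its expectation under independent sampling from the marginal law, where $\gamma=\min(3.2,\,8m/n)$. The exponent is optimal up to a constant factor. This gives a de Finetti reduction for such functions of any exchangeable sequence, whatever the alphabet. The method also compares tails of linear statistics of stable sequences, with a polylogarithmic loss. Finally, we consider one-pass tests with $B\ge2$ bits of memory, which need not be symmetric. Their best advantage in telling $m\geq 2$ draws from $n$ balls without replacement from $m$ draws with replacement has order exactly $\min\{1,\ m^2/n,\ mB/(n\log B)\}$.

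## Introduction

Let $X_1,\dots,X_n$ be the outputs of $n$ independent gumball machines. Let $Y_1,\dots,Y_n$ be independent, each having the average of the $n$ laws. If an event is unlikely for the $Y_i$, how likely can it be for the $X_i$?

The question is suggested by Elton's note [9] on Feige's problem, which treats identically distributed machines and leaves the general case open. Feige's problem has since been solved [10, 19], as has Samuels' more general conjecture [18]. Those results concern one event under a constraint on the means. We look for a comparison that holds for arbitrary laws and a wide class of events.

Independence turns out to be unnecessary. Call an exchangeable sequence $Z_1,\dots,Z_n$ in a finite set $E$ *stable* if the polynomial
$$p(z)=\mathbb E\,z_{Z_1}\cdots z_{Z_n}$$
has no zero at which all $z_x$, $x\in E$, have positive imaginary part. Here are three examples.

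- Independent variables listed in uniformly random order are stable, since $p$ is a product of linear forms with non-negative coefficients.
- The successive draws from an urn of $n$ distinct balls are stable, since $p=z_1\cdots z_n$.
- The elements of a strongly Rayleigh set of fixed size, in random order, are stable. The edges of a uniform spanning tree form such a set [2].

Throughout, $\pi$ is the law of $Z_1$, the $Y_i$ are independent with law $\pi$, and
$$1\le m\le n,\qquad \varepsilon=m/n,\qquad \gamma=\min(3.2,\ 8\varepsilon).$$

Say that $F:E^m\to[0,\infty)$ has *rank at most $M$* if there are functions $\varphi_a,\psi_a\ge0$ with
$$F(u,v)=\sum_{a=1}^M\varphi_a(u)\psi_a(v),\qquad u\in E^{\lfloor m/2\rfloor},\ v\in E^{\lceil m/2\rceil}.$$
A non-negative function of a sum in a commutative semigroup with $M$ elements has rank at most $M$. So does the indicator of an event that two players, each holding half of the sample, can decide deterministically by exchanging $\log_2M$ bits.

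Theorem 1 says that if $Z$ is stable and $F$ is symmetric of rank at most $M$, then
$$\mathbb E F(Z_1,\dots,Z_m)\le M^{\gamma}\,\mathbb EF(Y_1,\dots,Y_m).$$
A version for all exchangeable sequences follows. Theorem 2 treats the event that $\sum_{i\le m} w(Z_i)\ge t$, for stable $Z$ and any real function $w$. Its probability is at most $C\beta(2+\log(1/\beta))^\gamma$, where $\beta$ is the corresponding probability for the $Y_i$. Theorem 3 drops symmetry. For urns it determines, up to an absolute constant, how well a one-pass test with bounded memory can detect that the draws are not independent.

The classical comparisons are Hoeffding's, for Bernoulli trials [13] and for convex functions of a sum drawn without replacement [14]. For general events, Diaconis and Freedman [7] bound the additive error by $\min(|E|m/n,\ m^2/2n)$. The usual de Finetti reductions [1, 5] have a multiplicative cost that is polynomial in $n$, with degree growing with $|E|$. Han and Niles-Weed [12] obtain $\chi^2$ bounds free of $n$ when the laws of the machines are not too far apart. Kontorovich [16] studies how averaging the laws affects the distance between two product measures. Theorem 1 restricts the test instead of the laws or the alphabet.

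The problem of Theorem 3 is known in cryptography as the streaming switching lemma. Jaeger and Tessaro [15] gave the bound $O(\sqrt{mB/n})$ under a conjecture, and Shahaf, Ordentlich and Segev [20] proved it unconditionally. The best bound I know of is Dinur's $O(mB\log m/n)$ [8]. Storing a few draws achieves about $mB/(n\log n)$. We improve both sides until they meet.

Several ideas are borrowed. Turning a non-negative factorization into a random variable, and studying it with entropy and Hellinger distance, comes from work on set disjointness [3, 4]. Dinur [8] also passes between the two sampling schemes by repeated halving. The argument in [20] also follows the information held in memory at each step. The main new step is Lemma 3, which makes the costs of the halvings summable.

Logarithms are natural. We write $D$, $H$ and $I$ for relative entropy, entropy and mutual information, and $P(h)$ for the expectation of $h$ under $P$. *Gibbs' inequality* means $D(\nu\|P)\ge\nu(\log h)-\log P(h)$ for $h\ge0$.

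## Reduction to two draws

**Lemma 1**. Let $Z$ be stable of length $d\ge2$, and let $P$ be the law of $(Z_1,Z_2)$.

(a) Conditionally on any possible value of $Z_1$, the sequence $Z_2,\dots,Z_d$ is stable.

(b) $(d-1)P(x,y)\le d\,\pi(x)\pi(y)$ for all $x,y$.

(c) $\sum_{x,y}P(x,y)h(x)h(y)\le\pi(h)^2$ for every real function $h$.

Proof: These facts are standard. The polynomial in (a) is a positive multiple of $\partial_xp$, and a non-zero partial derivative of a stable polynomial is stable [21, Lemma 2.4].

For (b), factor $p$ as a polynomial in $z_x$. This shows that $\operatorname{Im}(\partial_xp/p)\le0$ when all variables lie in the upper half-plane. By continuity the same holds at $\mathbf 1+i\tau e_y$ for small $\tau>0$. Hence $\partial_y(\partial_xp/p)(\mathbf 1)\le0$, which is (b).

For (c), the real polynomial
$$p(s\mathbf 1+h)=s^d+d\,\pi(h)s^{d-1}+\binom d2\sum_{x,y} P(x,y)h(x)h(y)\,s^{d-2}+\cdots$$
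has only real roots. Newton's inequality gives (c). □

For two laws $\nu\ll P$ of a pair $(U,V)$, with marginals indicated by subscripts, define
$$\Delta(\nu)=D(\nu_U\|P_U)+D(\nu_V\|P_V)-D(\nu\|P).$$

**Lemma 2**. Let $P$ be as in Lemma 1 and let $\nu\ll P$. For every probability $q$ on $E$,
$$\Delta(\nu)\le\frac{D(\nu_U\|q)+D(\nu_V\|q)}{(d-1)\log2}.$$

Proof: Let $f=\nu_U/\pi$, $g=\nu_V/\pi$, $h=\sqrt{fg}$ and $\theta=\pi(h)$. For a matrix $R$ write $R(f,g)=\sum R(x,y)f(x)g(y)$. Gibbs' inequality, applied to $f(x)g(y)$, gives $\Delta(\nu)\le\log P(f,g)$.

The matrix $R=d\,\pi\otimes\pi-(d-1)P$ is symmetric, and it is non-negative by Lemma 1(b). Since $f(x)g(y)+g(x)f(y)\ge2h(x)h(y)$, Lemma 1(c) gives
$$d-(d-1)P(f,g)=R(f,g)\ge R(h,h)\ge\theta^2 .$$
Therefore
$$\Delta(\nu)\le P(f,g)-1\le\frac{1-\theta^2}{d-1}\le\frac{2-2\theta}{d-1}.$$

The sum $D(\nu_U\|q)+D(\nu_V\|q)$ is least when $q=(\nu_U+\nu_V)/2$. The binary entropy of $r$ is at most $2\log 2\,\sqrt{r(1-r)}$ [17]. For $a,b\ge0$ this reads
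$$a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}\ge(\sqrt a-\sqrt b)^2\log2 .$$
Summing over $E$ shows that the least value is at least $(2-2\theta)\log2$. □

Now fix a stable sequence $Z$ of length $n$. A partition of $\{1,\dots,m\}$ defines a *block law* $P$ on $E^m$: the blocks are independent, and a block of size $r$ is distributed as $(Z_1,\dots,Z_r)$. Given a set $J$ of positions, write a point of $E^m$ as $W=(U,V)$, where $U$ consists of the coordinates in $J$. Then $P'=P_U\otimes P_V$ is the block law of the partition refined by $J$. Put
$$\eta(s)=\min\Big\{1,\ \frac{s}{(n-s+1)\log2}\Big\}.$$

**Lemma 3**. Let $P$ be a block law whose blocks have size at most $s\le n$. Let $W$ have a law $Q\ll P$ that is invariant under permutations within blocks. Let $G$ be any discrete random variable defined jointly with $W$, and let $Q_G$ be the law of $W$ given $G$. Then
$$\mathbb E\,\Delta(Q_G)\le\eta(s)\,I(W;G).$$

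Proof: Number the positions so that the blocks are intervals. For any $\nu\ll P$,
$$\Delta(\nu)=\mathbb E_\nu\Big[\log\frac{P(U,V)}{P(U)P(V)}-\log\frac{\nu(U,V)}{\nu(U)\nu(V)}\Big].\tag{1}$$
For $i\in J$ and $j\notin J$, let $\mathcal F_{ij}$ consist of the coordinates of $U$ before position $i$ and those of $V$ before position $j$. Expand both logarithms in (1) by the chain rule, first in $U$ and then in $V$. This gives
$$\Delta(\nu)=\sum_{i\in J,\ j\notin J}\mathbb E_\nu\,\Delta_{ij},$$
where $\Delta_{ij}$ is the quantity $\Delta$ for the conditional laws of $(W_i,W_j)$ given $\mathcal F_{ij}$, under $\nu$ and under $P$. We apply this with $\nu=Q_G$.

If $i$ and $j$ lie in different blocks, then $W_i$ and $W_j$ are conditionally independent under $P$. So $\Delta_{ij}\le0$.

Suppose they lie in the same block $b$. Then $\mathcal F_{ij}$ consists of all earlier blocks, denoted $W_{<b}$, and at most $s-2$ coordinates of $b$. By Lemma 1(a), the conditional law of $(W_i,W_j)$ under $P$ is that of two terms of a stable sequence of length at least $n-s+2$. Under $Q$, the variables $W_i$ and $W_j$ have the same conditional law given $\mathcal F_{ij}$, because $Q$ is invariant under their transposition. Use this common law as $q$ in Lemma 2, and average over $G$ and $\mathcal F_{ij}$:
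$$\mathbb E\,\Delta_{ij}\le\frac{I(W_i;G\mid\mathcal F_{ij})+I(W_j;G\mid\mathcal F_{ij})}{(n-s+1)\log2}.$$

Let $I_b=I(W_b;G\mid W_{<b})$. For fixed $j$, the chain rule bounds the sum of the first terms over $i\in b\cap J$ by $I_b$. For fixed $i$, it bounds the sum of the second terms over $j\in b\setminus J$ by $I_b$. So the numerators from block $b$ total at most $sI_b$. Since $\sum_bI_b=I(W;G)$, we obtain the lemma with $s/((n-s+1)\log2)$ in place of $\eta(s)$.

Taking $G$ constant shows that $\Delta(Q)\le0$. (Entropy contractions of this kind appear in [6].) Then (1) gives
$$\mathbb E\,\Delta(Q_G)=\Delta(Q)+I(U;V)-I(U;V\mid G)\le I(U;G)\le I(W;G).\qquad\square$$

The bound in Lemma 3 does not involve $D(Q\|P)$. This is why it remains useful for events of arbitrarily small probability.

**Lemma 4**. Let $P$, $P'$ and $s$ be as above. Let $F\ge0$ be symmetric, with $\alpha=P(F)>0$. Suppose that, on the support of $P$,
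$$F=\sum_aF_a,\qquad 0\le F_a(u,v)\le\varphi_a(u)\psi_a(v),$$
where the sum is countable and $\varphi_a,\psi_a\ge0$. Let $G$ take the value $a$ with probability $P(F_a)/\alpha$. Then
$$P(F)\le e^{\eta(s)H(G)}\sum_aP_U(\varphi_a)P_V(\psi_a).$$

Proof: Give $(W,G)$ the joint law $P(w)F_a(w)/\alpha$. The law of $W$ is $PF/\alpha$, which is invariant within blocks. For each $a$ with $P(F_a)>0$,
$$D(Q_a\|P)\le Q_a(\log\varphi_a)+Q_a(\log\psi_a)-\log P(F_a).$$
Applying Gibbs' inequality to each marginal of $Q_a$, we get
$$\Delta(Q_a)\ge\log\frac{P(F_a)}{P_U(\varphi_a)P_V(\psi_a)}.$$
By the log-sum inequality,
$$\mathbb E\,\Delta(Q_G)\ge\log\frac{\alpha}{\sum_aP_U(\varphi_a)P_V(\psi_a)}.$$
Now use Lemma 3 and $I(W;G)\le H(G)$. □

## The case that the test is symmetric

Start with a single block and repeatedly split every block into two nearly equal parts, one of which is put in $J$. For the blocks of odd size, including singletons, give the larger part alternately to the complement of $J$ and to $J$. Then $|J|=\lfloor m/2\rfloor$ at every step.

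This produces block laws $P_0,\dots,P_\ell$, where $P_0$ is the law of $(Z_1,\dots,Z_m)$ and $P_\ell=\pi^{\otimes m}$. The blocks of $P_k$ have size at most $s_k=\lceil m/2^k\rceil$, and $k<\ell$ exactly when $2^k\le m-1$. Put $\eta_k=\eta(s_k)$.

**Lemma 5**. We have $\sum_{k<\ell}\eta_k\le\gamma$. Also, $\sum_{k<\ell}\eta_k\log(1/\eta_k)$ is bounded by an absolute constant.

Proof: Since $s_k\le(n-1)/2^k+1$, for $1\le k<\ell$ we have
$$\frac{s_k}{n-s_k+1}\le\frac1{2^k-1}+\frac1n\le\frac2{2^k-1}.\tag{2}$$
The second assertion follows, because $\eta\log(1/\eta)\le\sqrt\eta$.

We have $\sum_{k\ge2}1/(2^k-1)<0.607$. The number of $k\ge2$ with $2^k\le n-1$ is at most $2n/9$. Using $\eta_0,\eta_1\le1$ and the first inequality in (2),
$$\sum_k\eta_k\le2+\frac{0.607+2/9}{\log2}<3.2 .$$
This proves the first assertion when $\varepsilon\ge0.4$.

For $\varepsilon<0.4$, note that $s_k\le(m-1)/2^k+1$ and $\ell\le m-1$. Hence $\sum_{k<\ell}s_k\le3m$, and $\sum_k\eta_k\le3\varepsilon/((1-\varepsilon)\log2)\le8\varepsilon$. □

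**Theorem 1**. Let $Z$ be stable of length $n$, and let $F:E^m\to[0,\infty)$ be symmetric of rank at most $M$. Then
$$\mathbb EF(Z_1,\dots,Z_m)\le M^\gamma\,\mathbb EF(Y_1,\dots,Y_m).$$

Proof: We may assume $P_0(F)>0$. By symmetry, $F$ has a factorization with $M$ terms across every set $J$ of size $\lfloor m/2\rfloor$. Apply Lemma 4 to $P_k$ with $F_a=\varphi_a\psi_a$. The sum on the right is $P_{k+1}(F)$, and $H(G)\le\log M$. Thus $P_k(F)\le M^{\eta_k}P_{k+1}(F)$. Multiply these inequalities and use Lemma 5. □

**Corollary**. Let $X_1,\dots,X_n$ be any exchangeable sequence in any measurable space. Let $X_1^*,\dots,X_m^*$ be drawn from its terms with replacement, so that their law is a mixture of i.i.d. laws. For every measurable symmetric $F\ge0$ of rank at most $M$,
$$\mathbb EF(X_1,\dots,X_m)\le M^\gamma\,\mathbb EF(X_1^*,\dots,X_m^*).$$
If also $F\le1$ and $1-F$ has rank at most $M$, the two expectations differ by at most $8(m/n)\log M$.

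Proof: Condition on the sequence. Apply Theorem 1 to the urn $\{1,\dots,n\}$ and the function $F(X_{i_1},\dots,X_{i_m})$ of the indices, and take expectations. For the last claim, apply the inequality to $F$ and to $1-F$, and use $1-M^{-\gamma}\le\gamma\log M$. □

Remark: The exponent has the right order for every $\varepsilon$. Mark $k$ balls in an urn of $n$, and let $F$ indicate that each marked ball is drawn exactly once. This function has rank at most $2^k$. With $(n)_k$ denoting a falling factorial, the ratio of its two expectations is
$$\frac{n^k}{(n)_k\,(1-k/n)^{m-k}}.$$
This tends to $e^{k\varepsilon}$ as $n\to\infty$ with $m/n\to\varepsilon$. So $\gamma$ cannot be replaced by anything below $\varepsilon\log_2e\approx1.44\,\varepsilon$. I do not know whether this is the exact exponent.

Remark: Suppose independent machines dispense gumballs of $d$ colours. Let $S$ be the vector of totals, and let $T$ be the same vector for $n$ machines with the average law. For every $r\in\mathbb N^d$,
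$$\mathbb P(S=r)\le\prod_{c=1}^d(r_c+1)^{3.2}\ \mathbb P(T=r).$$
Indeed, the outputs that exceed $r$ in some colour can be merged into one symbol, and the event can then be split according to the total of the first half.

## The case that the test is a threshold for a sum

The event that a sum passes a threshold can have large rank. For Lemma 4, however, it is enough to know roughly how far into its upper tail the first half of the sum lies.

Fix $w:E\to\mathbb R$ and $t\in\mathbb R$. Let $A=\{x\in E^m:\sum_iw(x_i)\ge t\}$ and $L_k=\log(1/P_k(A))$.

**Lemma 6**. If $k<\ell$ and $L_k<\infty$, then
$$L_{k+1}\le L_k+\eta_k\big(2+\log(1/\eta_k)+\log(L_k+2)\big).$$

Proof: Write $P,\eta,L$ for $P_k,\eta_k,L_k$. Let $w(u)$ and $w(v)$ denote the sums over the two halves. Enlarge the probability space so that $w(U)=\chi(\xi)$, where $\xi$ is standard exponential, $\chi$ is non-decreasing, and $\xi$ is conditionally independent of $V$ given $U$. For $a=0,1,\dots$ put
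$$\varphi_a(u)=P\big(\lfloor\xi/\eta\rfloor=a\mid U=u\big),\qquad\psi_a(v)=\mathbf 1\{\chi((a+1)\eta)+w(v)\ge t\},$$
and let $F_a=\varphi_a\mathbf 1_A$. Then $\sum_aF_a=\mathbf 1_A$ and $F_a\le\varphi_a\psi_a$.

If $\varphi_{a+1}(u)>0$, then $w(u)\ge\chi((a+1)\eta)$. Hence $\sum_a\varphi_{a+1}\psi_a\le\mathbf 1_A$. Since $P_U(\varphi_a)=e^\eta P_U(\varphi_{a+1})$, it follows that
$$\sum_aP_U(\varphi_a)P_V(\psi_a)\le e^\eta P_{k+1}(A).$$

The variable $G$ of Lemma 4 is $\lfloor\xi/\eta\rfloor$ conditioned on $A$. We have $\mathbb E[\xi\mid A]\le L+e^L\,\mathbb E(\xi-L)_+=L+1$. Among laws on the non-negative integers with a given mean, the geometric law has the largest entropy. So
$$H(G)\le1+\log(1+\mathbb EG)\le1+\log\frac{L+2}{\eta}.$$
Lemma 4 completes the proof. □

**Theorem 2**. There is an absolute constant $C$ with the following property. Let $Z$ be stable of length $n$, let $w:E\to\mathbb R$ and $t\in\mathbb R$, and suppose $\beta=\mathbb P(\sum_{i\le m}w(Y_i)\ge t)>0$. Then
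$$\mathbb P\Big(\sum_{i\le m}w(Z_i)\ge t\Big)\le C\beta\Big(2+\log\frac1\beta\Big)^{\gamma}.$$

Proof: We may assume $L_0<\infty$. Let $k_0$ be the first index with $L_{k_0}\ge L_\ell$. For $k<k_0$, replace $\log(L_k+2)$ in Lemma 6 by the larger number $\log(L_\ell+2)$. Summing and using Lemma 5,
$$L_\ell\le L_{k_0}\le L_0+\log C+\gamma\log(L_\ell+2).$$
Since $L_\ell=\log(1/\beta)$, this is the claim. □

Remark: When $m=n$, a power of the logarithm is needed even for independent, non-negative, integer-valued machines of mean one. Let $R=n2^n$. For $0\le i<n$, let machine $i$ pay $R+2^i$ with probability $e^{-2n2^i}$. Otherwise it pays $0$ or $1$, with probabilities chosen to make the mean one.

Take $t=nR+2^n-1$. A total of $n$ outputs reaches $t$ only if all of them are large, so the machines succeed with probability $\alpha=e^{-2n(2^n-1)}$. A sum of $n$ powers of two equals $2^n-1$ only if the powers are $1,2,\dots,2^{n-1}$. Therefore
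$$\frac{n!}{n^n}\le\frac\beta\alpha\le\frac{n!}{n^n}+e^{-2n},$$
and $\alpha/\beta=(\log(1/\beta))^{\log_2e+o(1)}$ as $n\to\infty$.

## The case that the test reads the draws in order

In this section $E=\{1,\dots,n\}$, $\pi$ is uniform, and $P$ is the law of $m$ draws without replacement. A *one-pass test with $M$ states* has a fixed initial state $\sigma_0$. It sets $\sigma_j=\tau_j(\sigma_{j-1},W_j)$, where the maps $\tau_j$ are arbitrary and take values in a set of size at most $M$. It accepts according to $\sigma_m$.

Let $A$ be the set of accepted sequences, and put $\alpha=P(A)$ and $\beta=\pi^{\otimes m}(A)$. The *advantage* of the test is $|\alpha-\beta|$. A randomized test is a mixture of such tests and can do no better.

The inequality of Theorem 1 fails here. The test accepting only $(1,2,\dots,m)$ has two states, and $\alpha/\beta=n^m/(n)_m$. We therefore bound the advantage, using an unbalanced counterpart of Lemma 2.

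**Lemma 7**. Let $q=f\pi$ and $\mu=g\pi$ be probabilities. For every $u>0$,
$$1-\pi(fg)\le e^{u-1}D(q\|\pi)+\frac1uD(\mu\|\pi).$$

Proof: For $y\ge0$,
$$e^{u(1-y)}-1-u(1-y)\le ue^{u-1}(y\log y-y+1).$$
Indeed, both sides vanish at $y=1$ together with their derivatives, and their second derivatives are ordered in the same way because $uye^{-uy}\le1/e$. Put $y=f$ and integrate, to get $\log\pi(e^{u(1-f)})\le ue^{u-1}D(q\|\pi)$. Gibbs' inequality now gives
$$u\,\mu(1-f)\le D(\mu\|\pi)+ue^{u-1}D(q\|\pi).\qquad\square$$

**Lemma 8**. Suppose $\alpha>0$. Put $L=\log(1/\alpha)$ and $\rho=(m-1)/(n-m+1)$. There is a finite $\Lambda\ge\log(1/\beta)$ such that, for all $u>0$,
$$\Lambda-L\le\rho\Big(e^{u-1}\Lambda+\frac{L+\log M}{u}\Big).$$

Proof: Let $Q=P(\,\cdot\mid A)$, so that $D(Q\|P)=L$. Expectations below are under $Q$. Let $q_j$ be the law of $W_{j+1}$ given $\sigma_j$, and define
$$\Lambda=\sum_{j=0}^{m-1}\mathbb E\,D(q_j\|\pi).$$

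Generate a new sequence by drawing its $(j+1)$st term from $q_j$, evaluated at the current state. Call its law $Q'$. By induction, each pair $(\sigma_j,W_{j+1})$ has the same law under $Q'$ as under $Q$. Thus $Q'(A)=1$ and $D(Q'\|\pi^{\otimes m})=\Lambda$. It follows that $\Lambda\ge\log(1/\beta)$.

For $j\ge1$, let $\mu_j$ be the average of the laws of $W_1,\dots,W_j$ given $\sigma_j$. Under $P$, the next draw is uniform on the balls not yet drawn. The $Q$-average of that uniform law, given $\sigma_j$, is
$$r_j=\frac{n\pi-j\mu_j}{n-j}.$$
Put $r_0=\pi$. The chain rule and the joint convexity of relative entropy give $L\ge\sum_j\mathbb E\,D(q_j\|r_j)$.

Write $q_j=f\pi$ and $\mu_j=g\pi$. Since $\log y\le y-1$,
$$D(q_j\|\pi)-D(q_j\|r_j)=q_j\Big(\log\frac{r_j}{\pi}\Big)\le\frac j{n-j}\big(1-\pi(fg)\big).$$
By Lemma 7,
$$\Lambda-L\le\sum_{j=1}^{m-1}\frac j{n-j}\Big(e^{u-1}\,\mathbb ED(q_j\|\pi)+\frac1u\,\mathbb ED(\mu_j\|\pi)\Big).\tag{3}$$

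Let $P^{(j)}$ and $Q^{(j)}$ be the laws of the first $j$ draws, and let $\nu$ be $Q^{(j)}$ conditioned on $\sigma_j$. Maclaurin's inequality gives $P^{(j)}\big(\prod_{i\le j}g(W_i)\big)\le\pi(g)^j=1$. By Gibbs' inequality, $jD(\mu_j\|\pi)\le D(\nu\|P^{(j)})$. Averaging over $\sigma_j$,
$$j\,\mathbb ED(\mu_j\|\pi)\le D(Q^{(j)}\|P^{(j)})+H(\sigma_j)\le L+\log M.$$
Substitute this in (3), and use $j/(n-j)\le\rho$ and $\sum_{j=1}^{m-1}1/(n-j)\le\rho$. □

**Lemma 9**. Let $2\le m\le n$.

(a) Some test with two states has advantage at least $\varepsilon/40$.

(b) If $k$ is an integer with $17\le k\le\min(m,\ 1/(8\varepsilon))$, some test with at most $k^{3k}$ states has advantage at least $\varepsilon k/512$.

Proof: In both parts we mark a fraction $p$ of the balls and write $n'=n(1-p)$. We use the inequality
$$\frac{(1-a)_+}{1-b}\le e^{b-a}\qquad(a\ge b,\ 0\le b<1).\tag{4}$$

(a) Mark $\lfloor n/m\rfloor$ balls, so that $1/(2m)\le p\le1/m$. Accept if no marked ball is drawn. Then $\beta=(1-p)^m\ge1/4$. By (4),
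$$\frac\alpha\beta=\prod_{i<m}\frac{(1-i/n')_+}{1-i/n}\le\exp\Big(-\frac{pm(m-1)}{2n}\Big)\le e^{-\varepsilon/8}.$$
So $\beta-\alpha\ge\varepsilon/40$.

(b) Mark $k^2$ disjoint groups of $\lfloor n/(8mk)\rfloor$ balls each. Then $k/16\le mp\le k/8$, and $p\le1/8$. Accept if the number $N$ of marked draws satisfies $mp\le N\le k$ and these draws come from different groups. The test remembers the groups it has seen, so it needs at most $(k^2+1)^k+1\le k^{3k}$ states.

With replacement, $N$ is binomial with mean $mp>1$. A binomial variable with mean greater than one is at least its mean with probability greater than $1/4$ [11]. Markov's inequality gives $\mathbb P(N>k)\le1/8$. Given any value $N\le k$, the groups are distinct with probability at least $1/2$. Hence $\beta\ge1/16$.

Now fix the positions and values of the marked draws in an accepted sequence, and let $N$ be their number. The probability of this pattern without replacement, divided by its probability with replacement, is
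$$\prod_{i<m-N}\Big(1-\frac i{n'}\Big)\Big/\prod_{i<m}\Big(1-\frac in\Big).$$
Since $N\ge mp$, we have $i/n'\le(i+N)/n$ for $i<m-N$, and also $(m-N)/n'\le m/n$. Pair the factor with index $i$ in the numerator with the factor with index $i+N$ in the denominator. By (4), the logarithm of the ratio is at least
$$\frac{m(m-1)}{2n}-\frac{(m-N)(m-N-1)}{2n'}\ge\frac{m\min(N,m-1)}{2n}\ge\frac{\varepsilon k}{32}.$$
Thus $\alpha\ge e^{\varepsilon k/32}\beta$, and $\alpha-\beta\ge\varepsilon k/512$. □

**Theorem 3**. Let $2\le m\le n$ and $B\ge2$. The largest advantage of a one-pass test with $2^B$ states, in distinguishing $m$ draws from $n$ balls without replacement from $m$ draws with replacement, lies between two positive absolute constant multiples of
$$\min\Big\{1,\ \frac{m^2}n,\ \frac{mB}{n\log B}\Big\}.$$

Proof: The advantage is at most $1$. It is also at most the probability of a repeated ball under replacement, which is below $m^2/(2n)$.

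For the third upper bound we may assume $m\le n/2$ and $\rho\sqrt B\le1/2$, since otherwise $\varepsilon B/\log B$ is bounded below by a positive absolute constant. Then $\rho\le2\varepsilon$. Replacing $A$ by its complement if necessary, assume $\alpha>\beta$. Take $u=1+\frac12\log B$ in Lemma 8, so that $e^{u-1}=\sqrt B$. Rearranging gives
$$\log\frac\alpha\beta\le\Lambda-L\le2\rho\Big((\sqrt B+1)L+\frac{B\log2}u\Big).$$
Since $\alpha-\beta\le\alpha\log(\alpha/\beta)$ and $\alpha L\le1/e$,
$$\alpha-\beta\le4\varepsilon\Big(\frac{\sqrt B+1}e+\frac{B\log2}u\Big)=O\Big(\frac{\varepsilon B}{\log B}\Big).$$

For the lower bound, let
$$k=\Big\lfloor\min\Big\{m,\ \frac1{8\varepsilon},\ \frac B{3\log_2B}\Big\}\Big\rfloor .$$
The minimum in the theorem is at most $8\varepsilon(k+1)$. If $k\le16$, use Lemma 9(a). Otherwise $k^{3k}\le2^B$, and Lemma 9(b) applies. □

Remark: The upper bound in Theorem 3 holds for every exchangeable sequence of length $n$, compared with the resampled sequence of the Corollary. To see this, condition on the terms of the sequence. It also holds for $m$ of $n$ independent machines played in random order, compared with $m$ machines having the average law. In that case a randomized test that is told which machine was chosen can simulate its output without using more states.
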